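# Higher-Order Chernoff Bounds for Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Chernoff bounds exponentiate a linear function of sufficient statistics, and they improve as statistics of higher order are added. We ask what order makes them tight. For the event that at least $t$ of $n$ binary variables equal one, we give matching upper and lower estimates of the relative error of the best bound of each order $k$. The estimates hold in any graphical model with bounded interactions whose count has variance $O(n)$ under the Chernoff tilt. For large deviations the bound is asymptotically exact if and only if $k/\sqrt n\to\infty$, although it is exact only when $k>n-t$. For $1\ll k\ll\sqrt n$ it is too large by a factor asymptotic to $(1-e^{-\lambda})\sqrt{\pi(n-t)/\lambda}\,/k$, which depends on the model only through the tilt $\lambda$. Near the mean the critical order is $n^{1/4}$: for a majority of fair coins, every bound of order $o(n^{1/4})$ is asymptotically trivial.

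## 1 Introduction

Many questions about a graphical model concern the probability of an event $C$ that involves all of its variables. If a function $f$ is nonnegative on $C$, then $E\,e^{f(X)}$ is an upper bound on this probability. Following Boyd and Vandenberghe (2004), Ravikumar and Lafferty (2004) optimize over affine functions of the sufficient statistics, and approximate the resulting log partition functions by variational methods.

Some accuracy is lost before any approximation is made. For large deviations of independent variables, the classical bound is too large by a factor of order $\sqrt n$ (Bahadur & Ranga Rao, 1960), the "missing factor" of Talagrand (1995). Balsubramani (2026) gives a recent information-theoretic study of such gaps. On the other hand, the bound is exact if all products of the variables are included as statistics. Proposition 3 of Ravikumar and Lafferty asserts that it is already exact whenever the statistics determine $X$. We will see that this is incorrect, which leaves the question of how rich the statistics must be.

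In this paper we answer the question for the counting events that serve as their main example. The relative error passes through four regimes as the order $k$ grows. For a deviation of size $\tau\ge\sqrt n$, it tends to zero precisely when $k\gg\sqrt\tau$. We also find the leading constant below this transition. We know of no earlier analysis of the dependence on $k$, even for independent trials.

A well-studied alternative is to majorize the indicator of $C$ by a polynomial, without exponentiating (Philips & Nelson, 1995; Schmidt et al., 1995). For large deviations that method needs order linear in $n$ to come within a constant factor, whereas the Chernoff bound needs order $\sqrt n$.

The closest work in technique is on approximate inclusion-exclusion, where Chebyshev polynomials also produce a transition at $\sqrt n$ (Linial & Nisan, 1990; Kahn et al., 1996). We borrow the combination of symmetrization and Markov's inequality from Nisan and Szegedy (1994), and the use of the Coppersmith–Rivlin inequality for very small errors from Buhrman et al. (1999). Two things differ here. Our polynomials are controlled only through an exponential moment, and a graphical model has no symmetry over which to average.

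Section 2 fixes notation and collects facts about polynomials. Section 3 states the main results. Section 4 reduces the problem to one variable, and Section 5 completes the proofs. Section 6 treats arbitrary statistics, and shows that splitting the event in two greatly lowers the order required.

## 2 Background and Basic Definitions

### 2.1 Models and tail events

Let $X\in\{0,1\}^n$ have distribution

$$p(x)=\exp\Big(\sum_\alpha\theta_\alpha x^\alpha-\Phi(\theta)\Big),\qquad x^\alpha=\prod_{i\in\alpha}x_i .$$

We assume that the sets $\alpha$ have size at most $r$, and that $\sum_{\alpha\ni i}|\theta_\alpha|\le w$ for each $i$. The graph is otherwise arbitrary. For an integer $1\le t\le n$, write

$$S=\sum_iX_i,\qquad P_s=p(S=s),\qquad C_t=\{S\ge t\},\qquad m=n-t .$$

For $\lambda\ge0$, let $\nu\propto p\,e^{\lambda S}$ be the tilted model. Our main results assume that

$$t\le(1-\eta)n\qquad\text{and}\qquad E_\nu(S-t)^2\le\Gamma n. \tag{1}$$

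The usual choice of $\lambda$ is the Chernoff tilt, for which $E_\nu S=t$. The size of the deviation is measured by

$$\tau=\max\{\sqrt n,\ n\min(\lambda,1)\},\qquad \Lambda=\tau/n .$$

The constants $c_1,c_2,\dots$, and those implicit in $O$, $\lesssim$ and $\asymp$, depend only on $r,w,\eta,\Gamma$. We take $n$ large in terms of these parameters. Under $\nu$, the conditional odds of each variable lie between $e^{\lambda-w}$ and $e^{\lambda+w}$. Hence (1) implies $\lambda=O(1)$, $t\asymp m\asymp n$ and $\Lambda\asymp\lambda+n^{-1/2}$.

### 2.2 Polynomial inequalities

Let $G$ be a real polynomial of degree at most $N$, and put $\|G\|=\max_{[0,m]}|G|$. Markov's inequality and Bernstein's growth estimate (see Borwein & Erdélyi, 1995) give

$$\|G'\|\le\frac{2N^2}{m}\|G\|,\qquad |G(\zeta)|\le\|G\|\,e^{2N\sqrt{|\zeta|/m}}\quad(\zeta\in\mathbb C). \tag{2}$$

Coppersmith and Rivlin (1992) show that, for an absolute constant $a_0$ and all $N\le m$,

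$$\|G\|\le a_0e^{a_0N^2/m}\max_{u=0,1,\dots,m}|G(u)|. \tag{3}$$

We will make repeated use of the Fejér kernel in the form

$$K_j(u)=\prod_{i=1}^{j-1}\Big(1-\frac{u}{m\sin^2(i\pi/j)}\Big),\qquad K_j(m\sin^2\varphi)=\Big(\frac{\sin j\varphi}{j\sin\varphi}\Big)^2. \tag{4}$$

It varies on the scale $\ell_j=m/j^2$. When the order $k$ is understood, we write $\ell=\ell_k$.

**Lemma 1.**

*(a) $0\le K_j(u)\le\min(1,\ell_j/u)$ on $[0,m]$, and $K_j(u)\ge1$ for $u\le0$.*

*(b) $K_j'(0)=-(j^2-1)/(3m)$, and $|K_j(\zeta)|\ge1/3$ for $|\zeta|\le2\ell_j$.*

*(c) If $j\ge2$ and $u\le m$, then $u(K_j(u)-1)\le-\frac1{10}\min(u^2/\ell_j,|u|)$.*

*Proof.* Part (a) and the derivative follow from (4). The reciprocals of the roots therefore sum to less than $1/(3\ell_j)$, which gives the rest of (b). The smallest root is less than $10\ell_j$, and keeping only its factor proves (c) for $u\le2\ell_j$. For larger $u$ we have $K_j(u)\le1/2$. □

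The next lemma adapts an argument of Ehlich and Zeller (1964) to allow some exceptional points.

**Lemma 2.** *Let $\ell\ge36$ and $\deg G\le3k$. Suppose that $|G(u)|\le M+\varepsilon_u$ for $u=0,\dots,m$, where $\varepsilon_u\ge0$ and $\sum\varepsilon_u\le M\ell$. Then $\|G\|\le146M$.*

*Proof.* By (2), $|G|\ge\|G\|/2$ on a subinterval of $[0,m]$ of length $\ell/36$. This interval contains at least $\ell/72$ integers, and one of them has $\varepsilon_u\le72M$. □

## 3 Classical and Higher-Order Chernoff Bounds

Call $f$ *admissible* if it is nonnegative on $C$. The Chernoff bound of order $k$ is

$$B_k(C)=\inf\{E\,e^{f(X)}: f\text{ is an admissible polynomial of degree at most }k\}.$$

This is bound (19) of Ravikumar and Lafferty (2004), with all monomials of degree at most $k$ as statistics and with exact log partition functions. Lower estimates for $B_k$ therefore apply to all of its variational relaxations.

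Exactness is governed by the facial sets familiar from the theory of log-linear models (Geiger et al., 2006).

**Proposition 1.** *$B_k(C)=p(C)$ if and only if some polynomial $g$ of degree at most $k$ vanishes on $C$ and is positive elsewhere. For $C=C_t$, this happens if and only if $k>m$.*

*Proof.* Given $g$, take $f=-\beta g$ with $\beta\to\infty$. Conversely, suppose that the $f_j$ are admissible and $E\,e^{f_j}\to p(C)$. Then $f_j\to0$ on $C$ and $f_j\to-\infty$ elsewhere. Restriction to $C$ is linear and has a linear right inverse on its image. So there are polynomials $h_j\to0$ of degree at most $k$ that agree with $f_j$ on $C$. Take $g=h_j-f_j$ for large $j$.

For $C_t$, the polynomial $\prod_{s=t}^n(s-S)$ is a suitable $g$ of degree $m+1$. The average of any suitable $g$ over $\{S=s\}$ is a polynomial in $s$ of degree at most $\deg g$ (Minsky & Papert, 1969). It is nonzero and has $m+1$ roots. □

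For example, two fair coins have $B_1(C_1)=1$ and $p(C_1)=3/4$, contrary to Proposition 3 of Ravikumar and Lafferty. The step that fails is their Lemma 2. The largest entropy with means $(\frac12,\frac12)$ is $\log4$, but it is only $\log2$ among distributions supported on $C_1$. The validity of their upper bounds is unaffected.

Our main results describe the ratio $R_k=B_k(C_t)/p(C_t)$ for $k\le m$.

**Proposition 2.** *Assume (1). Then*

$$R_k-1\asymp\begin{cases}\tau/\sqrt n, & 1\le k\le\sqrt{n/\tau},\\[2pt] \sqrt\tau/k, & \sqrt{n/\tau}\le k\le\sqrt\tau,\\[2pt] \tau/k^2, & \sqrt\tau\le k\le\sqrt n,\end{cases}$$

*and for $\sqrt n\le k\le m$,*

$$\frac\tau n\,e^{-c_1k^2/n}\ \lesssim\ R_k-1\ \lesssim\ \frac\tau n\,e^{-c_2k^2/n}.$$

*In particular, $R_k\to1$ if and only if $k^2/\tau\to\infty$.*

**Proposition 3.** *Assume (1), and let $n\to\infty$ with $n/\tau\ll k^2\ll\tau$. Then*

$$R_k=(1+o(1))\,\frac{1-e^{-\lambda}}{k}\sqrt{\frac{\pi(n-t)}{\lambda}} .$$

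The graph, the couplings and even the variance of $S$ are absent from this formula. The proof shows that polynomials in $S$ alone attain it, so an exponent adapted to the graph gains nothing to leading order.

### 3.1 Example: Bernoulli trials

For fair coins and $t=3n/4$ we have $\lambda=\log3$. Thus $R_k\sim\frac1{3k}\sqrt{\pi n/\log3}$ when $1\ll k\ll\sqrt n$. For smaller deviations there is an initial range of orders that bring no improvement.

**Proposition 4.** *Let the $X_i$ be independent trials with a fixed success probability. Let $ES\le t\le(1-\eta)n$, and let $\lambda$ be the Chernoff tilt. If $k^2\ll n/\tau$, then $B_k(C_t)\sim E\,e^{\lambda(S-t)}$.*

For fair coins and $t=\lceil n/2\rceil$, Propositions 2 and 4 give

$$B_k(C_t)\to1\ \text{ if }k\ll n^{1/4},\qquad B_k(C_t)\to\tfrac12\ \text{ if }k\gg n^{1/4}.$$

For comparison, let $g\ge\mathbf 1_C$ be a polynomial of degree $k$ in fair coins. The inequality $\|g\|_2\le e^k\|g\|_1$ (O'Donnell, 2014, Theorem 9.22) gives $Eg\ge e^{-k}\sqrt{p(C)}$. When $t=3n/4$, such a bound can be within a constant factor only if $k\gtrsim n$.

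### 3.2 Example: Markov and other dependent models

Tilting a Markov chain with bounded parameters gives a chain whose transition probabilities are bounded below. Its covariances decay geometrically, so (1) holds at the Chernoff tilt whenever $ES\le t\le(1-\eta)n$. Here, as for independent trials, $\tau\asymp\sqrt n+t-ES$.

Condition (1) also holds at these thresholds for pairwise models on any graph with $\max_i\sum_{l\ne i}|\theta_{il}|\le4-\gamma$, for a fixed $\gamma>0$. Dobrushin's condition is then satisfied at every tilt, and it bounds the variance by a multiple of $n$ (Föllmer, 1982).

Finally, every model satisfies $\int_0^\infty\operatorname{Var}_\nu(S)\,d\lambda\le n$. So at any temperature, the variance is at most $\Gamma n$ outside a set of tilts of measure $1/\Gamma$.

## 4 Reduction to One Variable

In a graphical model, $E[f\mid S=s]$ need not be a polynomial of low degree in $s$. We replace the conditional distributions by a family for which it is. Draw $X^0$ from $p(\cdot\mid S=s)$, and change its zeros to ones in uniformly random order. Let $X^j$ be the configuration after $j$ changes, and let $q_j$ be its distribution.

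**Lemma 3.** *Suppose that $s\asymp n-s\asymp n$ and $0\le j\le n-s$.*

*(a) If $\deg f\le k$, then $E_{q_j}f$ is a polynomial in $j$ of degree at most $k$.*

*(b) $q_j(y)\le e^{O(j)}p(y)/P_s$ for all $y$.*

*(c) $D(q_j\|p)\le-\log P_s+j\log(P_{s-1}/P_s)+O(j^2/n)$.*

*Proof.* Put $z=n-s$, and write $(z)_j$ for the falling factorial, so that $(z)_j\ge(z/e)^j$. A monomial with $a$ variables equal to zero in $X^0$ equals one in $X^j$ with probability $(j)_a/(z)_a$. This proves (a).

At most $n^j$ sequences of changes lead to $y$. Each has probability at most $e^{wj}p(y)/(P_s(z)_j)$, which proves (b).

For (c), define

$$\rho_i(y)=\frac{p(y\text{ with }y_i=0)}{p(y\text{ with }y_i=1)},\qquad V(y)=\sum_iy_i\rho_i(y),\qquad J_{il}=\sum_{\alpha\ni i,l}|\theta_\alpha| .$$

Then $e^{-w}\le\rho_i\le e^w$ and $\sum_{l\ne i}J_{il}\le rw$. Changing $y_l$ changes $\log\rho_i$ by at most $J_{il}$, and hence changes $V$ by $O(1)$.

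Let $I_1,\dots,I_j$ be the changed sites, and let $Y=X^j$. We compare the law of $(Y,I_1,\dots,I_j)$ with a reversed law. Under the latter, $Y\sim p$, and the sites are then drawn independently with probabilities $Y_i\rho_i(Y)/V(Y)$ (arbitrarily if $Y=0$). Marginalization decreases relative entropy, so

$$D(q_j\|p)\le-\log P_s-\log(z)_j+E\Big[\log\frac{p(X^0)}{p(Y)}-\sum_a\log\rho_{I_a}(Y)\Big]+jE\log V(Y). \tag{5}$$

Since $p(X^0)/p(Y)=\prod_a\rho_{I_a}(X^a)$, the bracket is at most $\sum_{a<b}J_{I_aI_b}$. Its expectation is at most $\binom j2\,nrw/(z(z-1))=O(j^2/n)$.

Each configuration with $s-1$ ones lies below $z+1$ configurations with $s$ ones. Therefore $EV(X^0)=(z+1)P_{s-1}/P_s$. Also $V(X^0)\ge se^{-w}$ and $V(Y)\le V(X^0)+O(j)$. Jensen's inequality now gives

$$E\log V(Y)\le\log(z+1)+\log(P_{s-1}/P_s)+O(j/n).$$

Finally, $j\log(z+1)-\log(z)_j=O(j^2/n)$. This follows term by term for $j\le z/2$, and from $(z)_j\ge(z/e)^j$ otherwise. Substituting in (5) proves (c). □

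We apply the lemma through the Gibbs inequality

$$E[e^{f};\,S=s+j]\ \ge\ \exp\big(E_{q_j}f-D(q_j\|p)\big). \tag{6}$$

Its first consequence takes the place of a local limit theorem. From now on assume (1), and write $\nu_u=\nu(S=t+u)$.

**Lemma 4.** *We have $\max_u\nu_u\asymp\nu_0\asymp n^{-1/2}$, and $\log(\nu_u/\nu_{u-1})=O(n^{-1/2})$ for $|u|\le\sqrt n$.*

*Proof.* Taking $f=0$ and $j=1$ in (6) gives $P_{s+1}P_{s-1}\ge P_s^2e^{-O(1/n)}$. Thus, for suitable constants $c$ and $\kappa$, the sequence

$$g(u)=\log(\sqrt n\,\nu_u)+cu^2/n$$

is convex on $|u|\le2\kappa n$. For $|u|\le\kappa n$ and $1\le i\le\sqrt n$, convexity gives $\nu_{u+i}+\nu_{u-i}\gtrsim\nu_u$. Summing over $i$ yields $\nu_u\lesssim n^{-1/2}$. For $|u|>\kappa n$, condition (1) gives $\nu_u\lesssim1/n$.

Let $L=2\sqrt\Gamma+2$. By (1) and Chebyshev's inequality, some $u_0$ with $|u_0|\le L\sqrt n$ has $g(u_0)\ge-O(1)$. We know that $g\le O(1)$ on $|u|\le4L\sqrt n$. The inequality $g(u)\ge2g(u_0)-g(2u_0-u)$ then shows that $|g|=O(1)$ on $|u|\le2L\sqrt n$. By convexity, the increments of $g$ are $O(n^{-1/2})$ on $|u|\le L\sqrt n$. □

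It is convenient to measure probabilities in units of $P_t$. Put

$$\pi_u=P_{t+u}/P_t=e^{-\lambda u}\nu_u/\nu_0,\qquad Z=\sum_{u\ge0}\pi_u .$$

Lemma 4 and the bound $Z\le1/\nu_0$ give

$$\pi_u\lesssim e^{-\lambda u}\ \text{ for all }u,\qquad \pi_u=e^{-\lambda u+O(|u|/\sqrt n)}\ \text{ for }|u|\le\sqrt n,\qquad Z\asymp1/\Lambda. \tag{7}$$

For $f$ admissible for $C_t$, define

$$b_u=E[e^f;\,S=t+u]/P_t,\qquad b(f)=\sum_ub_u,\qquad \Delta(f)=b(f)-Z .$$

Then $R_k=\inf b(f)/Z$ and $R_k-1\asymp\Lambda\inf\Delta(f)$. For $u\ge0$, the number $\varepsilon_u=b_u-\pi_u$ is nonnegative, and

$$\Delta(f)=\sum_{u<0}b_u+\sum_{u\ge0}\varepsilon_u .$$

**Lemma 5.** *Let $f$ be admissible of degree at most $k$, and let $1\le d\le\sqrt n$ be an integer. Start the process at $s=t-d$, and let $F$ be the polynomial of degree at most $k$ given by $F(u)=E_{q_{u+d}}f$.*

*(a) For integers $-d\le u\le m$, with $y=(|u|+d)/\sqrt n$,*
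$$\log b_u\ge F(u)-\lambda u-O(y+y^2).$$

*(b) For integers $0\le u\le m$,*
$$0\le F(u)\le\lambda u+O(1+u^2/n)+\varepsilon_u.$$

*(c) Suppose that $\ell\ge36$ and $\Delta(f)\le\ell$, and put $M=1+\lambda\ell+\ell^2/n$. Then $|F^{(i)}(u)|\lesssim M\ell^{-i}$ for $i\le3$ and real $|u|\le\ell$.*

*Proof.* Lemma 4 gives $\log(P_s/P_t)=\lambda d+O(d/\sqrt n)$ and $\log(P_{s-1}/P_s)=\lambda+O(n^{-1/2})$. Part (a) follows from (6) and Lemma 3(c).

For $u\ge0$ the distribution $q_{u+d}$ is supported on $C_t$, and $\log b_u\le b_u\le O(1)+\varepsilon_u$. This gives (b).

For (c), let $G=FK_k^2$. By (b) and Lemma 1(a), $|G(u)|\le O(M)+\varepsilon_u$ at the integers of $[0,m]$. Lemma 2 gives $\|G\|\lesssim M$. By (2) and Lemma 1(b), $|F(\zeta)|\lesssim M$ for $|\zeta|\le2\ell$. Now apply Cauchy's estimates. □

## 5 Tightness of Higher-Order Bounds

### 5.1 Upper bounds in Proposition 2

All of the exponents in this subsection are polynomials in $u=S-t$.

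*First range.* The classical choice $f=\lambda u$ has $b(f)=1/\nu_0\lesssim\sqrt n$. Hence $R_k\lesssim\tau/\sqrt n$ for all $k$.

*Second range.* If $k=1$ or $\lambda<n^{-1/2}$, the preceding estimate suffices. Otherwise $\lambda\asymp\Lambda$, and we take $f=\lambda uK_k(u)$. By (7) and Lemma 1(c),

$$b(f)\lesssim\sum_u e^{-\lambda\min(u^2/\ell,\,|u|)/10}\lesssim\sqrt{\ell/\lambda}+1/\lambda .$$

Thus $R_k\lesssim\sqrt{\lambda\ell}+1\asymp\sqrt\tau/k$.

*Third range.* For any $k\ge\sqrt\tau$, let $j=\lfloor k/3\rfloor$ and

$$f=(\lambda+1/\ell_j)\,u\,K_j(u)^3. \tag{8}$$

Since $\lambda\ell_j=O(1)$, we have $0\le f\lesssim\min(1,\ell_j^2/u^2)$ on $[0,m]$, with $f(0)=0$. For $u<0$ we have $f\le\lambda u-|u|/\ell_j$. By (7), each side contributes $O(\ell_j)$ to $\Delta(f)$. Hence $R_k-1\lesssim\tau/k^2$.

*Fourth range.* By the last estimate, we may assume that $k/\sqrt n$ exceeds a large constant. Let $h=\lfloor k/4\rfloor$. Among polynomials of degree at most $h$ with $Q(-1)=1$, let $Q$ minimize $\sum_{u=0}^mQ(u)^2$, and call the minimum $\delta$. Then $Q$ is orthogonal to all polynomials of degree less than $h$ for the weight $u+1$ on $\{0,\dots,m\}$. Its roots therefore lie in $(0,m)$, and $Q(u)\ge1$ for $u\le-1$.

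To compute $\delta$, we use the discrete Chebyshev polynomials $Q_i(u)={}_3F_2(-i,i+1,-u;1,-m;1)$. They are orthogonal on $\{0,\dots,m\}$ and satisfy

$$\sum_{u=0}^mQ_i(u)^2=\frac{(m+i+1)!\,(m-i)!}{(2i+1)\,m!^2},\qquad Q_i(-1)=\frac{(m+i+1)!\,(m-i)!}{(m+1)!\,m!}.$$

The first formula is in Koekoek et al. (2010, Section 9.5), and the second is the Chu–Vandermonde identity. The sum for $1/\delta$ telescopes:

$$\frac1\delta=\sum_{i=0}^h\frac{Q_i(-1)^2}{\sum_uQ_i(u)^2}=\prod_{i=0}^h\frac{m+2+i}{m+1-i}-1\ \ge\ e^{2(h+1)^2/(2m+3)}-1 .$$

In particular $\delta\le1/2$. With $j=\lceil\sqrt m\rceil$ and $\beta=\lambda+\log(1/\delta)$, take

$$f=\beta\,u\,K_j(u)^3Q(u)^2,$$

which has degree at most $k$. At integers $1\le u\le m$ we have $0\le f\le\beta\delta/u^2$, and for $u\le-1$ we have $f\le\beta u$. Thus $\Delta(f)\lesssim\beta\delta+\delta\lesssim\sqrt\delta\lesssim e^{-c_2k^2/n}$. □

### 5.2 Lower bounds in Proposition 2

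Let $f$ be any admissible polynomial of degree at most $k$ in $x_1,\dots,x_n$. We treat the ranges in reverse order.

*Fourth range.* Put $\Delta=\Delta(f)$, which we may assume is below a small constant. Apply Lemma 5 with $d=1$. Since $b_{-1}\le\Delta$, part (a) gives $F(-1)\le-1$. On $C_t$ we have $0\le f\le e^f-1$. So Lemmas 3(b) and 5(b) give, for some $c_3\ge1$,

$$0\le F(u)\le c_3^{u+1}\Delta\qquad\text{and}\qquad F(u)\lesssim1+u\qquad(u=0,\dots,m).$$

The polynomial $G=FK_{\lceil\sqrt m\rceil}$ has degree at most $2k$. It satisfies $G(-1)\le-1$ and the first displayed bound, and it is $O(1)$ at the integers of $[0,m]$.

For $1\le h\le m+1$, the mean value theorem for finite differences gives a point $\xi\in[-1,h-1]$ with $\sum_{i=0}^h(-1)^{h-i}\binom hiG(i-1)=G^{(h)}(\xi)$. Hence

$$1\le|G^{(h)}(\xi)|+(2c_3)^h\Delta, \tag{9}$$

and the same holds with $F$ in place of $G$.

Let $h=\lceil c_4k^2/m\rceil$, with $c_4$ large. If $h>k$, use (9) for $F$ with $k+1$ in place of $h$. The derivative vanishes, so $\Delta\ge(2c_3)^{-h}$.

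If $h\le k$, then $2k\le m$, so (3) applies to $G$. Together with (2) and Cauchy's estimate on the circle of radius $eh$ about $\xi$, it gives

$$|G^{(h)}(\xi)|\lesssim\exp\big(-h+4a_0k^2/m+8k\sqrt{h/m}\big).$$

For $c_4$ large, this makes $|G^{(h)}(\xi)|\le1/2$. In both cases $\Delta\ge\frac12(2c_3)^{-h}$, as required.

*Second and third ranges.* Suppose that $k^2\ge n/\tau$ and $\ell\ge36$. Then $\ell\le\Lambda n$, so $M\lesssim1+\Lambda\ell$. Apply Lemma 5 with

$$d=\big\lfloor\ell/\sqrt{1+\Lambda\ell}\big\rfloor\le\sqrt n .$$

We will show that $b(f)\gtrsim d$, and that $\Delta(f)\gtrsim\ell$ if $k\ge\sqrt\tau$. Both claims are immediate when $\Delta(f)>\ell$, so we may use Lemma 5(c).

It gives $|F''|\lesssim d^{-2}$ on $[-d,d]$. Since $F(0)\ge0$, we have $F(u)+F(-u)\ge-O(1)$ there. By Lemma 5(a), $b_u+b_{-u}\gtrsim1$ for $1\le u\le d$. Thus $b(f)\gtrsim d$.

If $k\ge\sqrt\tau$, then $\Lambda\ell\le1$, so $d\asymp\ell$ and $|F'|\lesssim1/\ell$ on $[-d,d]$. Then $F\ge-O(1)$ on $[-d,0]$, and $\Delta(f)\ge\sum_{-d\le u<0}b_u\gtrsim\ell$.

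This settles the third range when $\ell\ge36$. When $\ell<36$ we have $k\asymp\sqrt n$, and the claim follows from the fourth range because $R_k$ is nonincreasing in $k$.

In the second range $\Lambda\ell\gtrsim1$, so $R_k\gtrsim\Lambda d\asymp\sqrt\tau/k$. The conclusion $R_k\gtrsim\sqrt\tau/k$ is trivial if $\ell<36$. For all $k\le\sqrt\tau$ we also have $R_k-1\ge R_{\lceil\sqrt\tau\rceil}-1\gtrsim1$, and hence $R_k-1\asymp R_k$.

*First range.* If $\tau\le2\sqrt n$, the bound $R_k-1\gtrsim1$ suffices. Otherwise the order $\lceil\sqrt{n/\tau}\,\rceil$ lies in the second range, and monotonicity completes the proof. □

### 5.3 The leading constant

*Proof of Proposition 3.* Put $W=\sqrt{\ell/\lambda}$. The hypotheses imply that $k$, $W$, $\lambda\ell$ and $\lambda\sqrt n$ tend to infinity, and that

$$W=o(\sqrt n),\qquad W=o(\ell),\qquad \ell^2/n=o(\lambda\ell).$$

By (7), $Z\sim(1-e^{-\lambda})^{-1}$. We must therefore show that $\inf b(f)\sim\sqrt\pi\,W$. Fix a small $\delta>0$, and let $j=\lceil\delta k\rceil$.

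For the upper bound, let $T_N$ denote the Chebyshev polynomial, and take

$$f=\lambda u\,U(u),\qquad U(u)=\tfrac12\big(1+T_{k-j}(1-2u/m)\big)K_j(u).$$

We have $0\le U\le K_j$ on $[0,m]$ and $U\ge K_j$ for $u\le0$. So $f$ is admissible, and at $u=yW\le m$, Lemma 1(c) gives

$$f-\lambda u\le-\tfrac1{10}\min(\delta^2y^2,|y|).$$

The roots of $U$ are positive, $U(0)=1$, and $-\ell U'(0)\to\sigma=(1-\delta)^2+\delta^2/3$. It follows that $U(u)=1+U'(0)u+O(u^2/\ell^2)$ for $|u|\le\ell$. Hence $f-\lambda u\to-\sigma y^2$ uniformly for bounded $y$. By (7) and dominated convergence, $b(f)/W\to\sqrt{\pi/\sigma}$. Now let $\delta\to0$.

For the lower bound, it suffices to consider admissible $f$ with $b(f)\le2W$. Fix $L$, and apply Lemma 5 with $d=\lceil LW\rceil$. The polynomial $G=FK_j^2$ has degree at most $(1+2\delta)k$. At the integers of $[0,m]$,

$$0\le G(u)\le\lambda\min(u,\ell_j)+o(\lambda\ell)+\varepsilon_u,\qquad\text{where }\sum\varepsilon_u\le2W .$$

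Lemma 2 and (2) give $\|G'\|=O_\delta(\lambda)$ and $\|G''\|=O_\delta(\lambda/\ell)$. Every point of $[0,m]$ is within $O(W)=o(\ell)$ of an integer in $[0,m]$ with $\varepsilon_u\le1$. Therefore, uniformly on the real interval $[0,m]$,

$$-o(\lambda\ell)\le G(u)\le\lambda u+o(\lambda\ell). \tag{10}$$

Consider the polynomial

$$H(u)=\frac{G(u)-G(0)}{\lambda u}=\frac1\lambda\int_0^1G'(vu)\,dv .$$

By (10), $-o(1)\le H\le1+o(1)$ on $[\gamma\ell,m]$ for each fixed $\gamma>0$. Since $\|H'\|=O_\delta(1/\ell)$, the same holds on all of $[0,m]$. Markov's inequality for $H-\frac12$ now gives

$$\frac{|G''(0)|}{2\lambda}=|H'(0)|\le\frac{(1+2\delta)^2+o(1)}{\ell}.$$

We also have $G(0)=o(\lambda\ell)$ and $|G'(0)|\le(1+o(1))\lambda$. Differentiating $F=GK_j^{-2}$ twice and using Lemma 1(b), we obtain

$$|F''(0)|\le\big(2+O(\delta)+o(1)\big)/W^2 .$$

By Lemma 5(c), the cubic Taylor remainder of $F$ on $[-d,d]$ is $O(\lambda d^3/\ell^2)=o(1)$. Since $F(0)\ge0$, Lemma 5(a) gives, uniformly for $1\le u\le d$,

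$$b_u+b_{-u}\ge2e^{(F(u)+F(-u))/2-o(1)}\ge2e^{-(1+O(\delta))u^2/W^2-o(1)}.$$

Thus $\liminf b(f)/W\ge\int_{-L}^Le^{-(1+O(\delta))y^2}dy$. Let $\delta\to0$ and $L\to\infty$. □

*Proof of Proposition 4.* For independent trials, each $q_j$ is uniform on its level. So $F(u)=E[f\mid S=t+u]$, and Jensen's inequality gives $b_u\ge\pi_ue^{F(u)}$ at every level. The classical exponent has $b(f)=1/\nu_0$, so we need only consider $f$ with $b(f)\le1/\nu_0\lesssim\sqrt n$.

Here $\ell\gg\tau\ge\sqrt n$, and hence $M\asymp\ell^2/n$. Lemma 5(c) gives $|F''|\lesssim1/n$ and $|F'''|\lesssim1/(n\ell)$ on $[-\ell,\ell]$. For $|u|\le\sqrt n$ it follows that

$$b_u\gtrsim e^{F(0)+(F'(0)-\lambda)u}.$$

Since $F(0)\ge0$ and $b(f)\lesssim\sqrt n$, we must have $F(0)=O(1)$ and $F'(0)=O(\Lambda)$.

Fix a small $\delta>0$, and let $u=\lceil\delta\ell\rceil$. Then

$$0\le F(u)\le O(1+\Lambda\ell)+\tfrac12F''(0)u^2+O\big(u^3/(n\ell)\big).$$

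As $1+\Lambda\ell=o(\ell^2/n)$, this gives $nF''(0)\ge-O(\delta)-o(1)$, and $\delta$ is arbitrary. Consequently $F(u)+F(-u)\ge-o(1)$ for $|u|\le L\sqrt n$, for any fixed $L$. In this range,

$$\nu_0(b_u+b_{-u})\ge(2-o(1))\sqrt{\nu_u\nu_{-u}} .$$

Summing with the de Moivre–Laplace theorem and letting $L\to\infty$ gives $\nu_0b(f)\ge1-o(1)$. □

## 6 Other Events

### 6.1 Arbitrary statistics

Order $\sqrt n$ suffices for most thresholds of any statistic of bounded degree, including weighted sums and energies. Condition (1) is not needed.

**Proposition 5.** *Let $p$ be any positive distribution on $\{0,1\}^n$. Let $Y$ be a polynomial in $X$ with minimum $y_0$ and maximum $y_1>y_0$, and put $A=-\log p(Y=y_1)$. If $0<\epsilon<1$ and $k\ge\lceil5\sqrt A\,\epsilon^{-3/2}\rceil\deg Y$, then*

$$B_k(\{Y\ge t\})\le(1+\epsilon)\,p(Y\ge t)$$

*for all real $t\in[y_0,y_1]$ outside a set of measure at most $\epsilon(y_1-y_0)$.*

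*Proof.* In this proof put $m=y_1-y_0$. The function $-\log p(Y\ge t)$ increases from $0$ to $A$ on $(-\infty,y_1]$. Let $\gamma=2A/(\epsilon m)$. The maximal function of a measure of mass $A$ on the line exceeds $\gamma$ on a set of measure at most $2A/\gamma$ (Hardy–Littlewood). So for $t$ outside a set of measure $\epsilon m$,

$$p(Y\ge t-v)\le e^{\gamma v}p(Y\ge t)\qquad\text{for all }v>0 .$$

Let $j=\lceil5\sqrt A\,\epsilon^{-3/2}\rceil$ and $\beta=\epsilon j^2/(3m)\ge4\gamma/\epsilon$. Take $f=\beta uK_j(u)$ with $u=Y-t$. By Lemma 1(a), $0\le f\le\epsilon/3$ on the event, and $f\le\beta u$ off it. Therefore

$$\frac{E\,e^f}{p(Y\ge t)}\le e^{\epsilon/3}+\int_0^\infty\beta e^{-\beta v}(e^{\gamma v}-1)\,dv=e^{\epsilon/3}+\frac\gamma{\beta-\gamma}\le1+\epsilon .\qquad\square$$

The models of Section 2.1 have $A\le n\log(1+e^w)$. Proposition 2 shows that the resulting order $\sqrt n$ cannot be improved.

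### 6.2 Splitting the event

The order required in Proposition 2 is high because $f$ must stay nonnegative on remote parts of $C_t$ that carry almost no probability. Bounding these parts separately helps greatly.

**Proposition 6.** *Assume (1) and $\lambda\ge n^{-1/2}$. Let $m'=\lceil\lambda^{-1}\log n\rceil$, and split $C_t$ into $C'=\{t\le S\le t+m'\}$ and $C''=\{S>t+m'\}$. If $k^2\ge\log n$, then*

$$B_k(C')+B_1(C'')\le\Big(1+O\Big(\frac{\log n}{k^2}+\frac1{\sqrt n}\Big)\Big)p(C_t).$$

*Proof.* For $C'$, use (8) with $m'$ in place of $m$, and with $j$ the largest even integer not exceeding $k/3$. By (4), $f<0$ for $u>m'$. The calculation following (8) gives $b(f)\le Z+O(\ell_j)$, and $\ell_j/Z\lesssim k^{-2}\log n$. For $C''$, the exponent $\lambda(u-m')$ gives a bound of at most $P_t/(n\nu_0)\lesssim p(C_t)/\sqrt n$. □

For large deviations, a sum of two Chernoff bounds is thus asymptotically exact once $k\gg\sqrt{\log n}$, while a single bound requires $k\gg\sqrt n$.

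## 7 Conclusion

We have determined how Chernoff bounds for counting events improve with the order of the sufficient statistics. Asymptotic exactness begins at the square root of the deviation, long before the bound becomes exact. In the range where the error decays as $1/k$, its leading constant is the same for all models with a given tilt. The lower bounds rest on a substitute for symmetrization whose cost in relative entropy can be controlled on any graph.

These results concern the value of the bound, and not the cost of computing it. It remains open to find the limit of $R_k$ when $k^2$ is comparable to $\tau$, to obtain two-sided estimates for statistics other than the count, and to treat critical models, where the variance condition fails.
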